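\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\Et}{\widetilde{\mathbf E}}
\newcommand{\PP}{\mathbf P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\sK}{\mathsf K}
\newcommand{\sM}{\mathsf M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[Sharp exponential asymptotics for circulant matrices]{Sharp exponential asymptotics for smooth even eigenvalue statistics of random circulant matrices}
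\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $C_n$ be a random circulant matrix whose inputs are i.i.d., symmetric and subgaussian, and either are bounded or satisfy Cram\'er's condition. For every smooth even complex function $g$ in a fixed neighbourhood of the constant $1$, we determine $\E\det g(C_n)$ up to a factor $1+o(1)$, in analogy with the strong Szeg\H{o} theorem. As a consequence, smooth even linear eigenvalue statistics with at most quadratic growth and positive limiting variance satisfy Cram\'er's theorem, with the classical relative error, for deviations up to a small constant times $n$.
\end{abstract}

\maketitle

\section{Introduction and main results}

For a normal matrix $A_n$ with eigenvalues $\lambda_0,\ldots,\lambda_{n-1}$ and functions $f,g$ on $\CC$, write
$$
\Tr f(A_n)=\sum_{k}f(\lambda_k),\qquad \det g(A_n)=\prod_k g(\lambda_k).
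$$
If $A_n$ is random and $g=e^{\theta f}$, then $\E\det g(A_n)$ is the moment generating function of the linear eigenvalue statistic $\Tr f(A_n)$. For a Haar unitary matrix it is a Toeplitz determinant, which the strong Szeg\H{o} theorem evaluates up to a factor $1+o(1)$. We prove a theorem of this precision for circulant matrices with non-Gaussian entries, where no such exact formula is available.

The spectral distribution of a random circulant matrix tends to the complex Gaussian law, see Meckes \cite{meckes}. Adhikari and Saha proved the central limit theorem for polynomial test functions, first for Gaussian inputs \cite{AS17} and then for general independent inputs \cite{AS18}. In \cite{AS18} they also obtained convergence in total variation for a class of symmetric subgaussian inputs. For later results on polynomial statistics see \cite{JR}, \cite{MS19}, \cite{MS20}, and for nonlinear statistics of the periodogram see Fa\"y and Soulier \cite{FS}. These works concern fluctuations of size $\sqrt n$, which correspond to $\theta$ of order $n^{-1/2}$. Bercu and Bryc \cite{BB} obtained large deviations when the number of frequencies considered is small compared with $n$.

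For fixed $\theta$ the problem is different. The expectation is carried by exponentially rare inputs, and it involves joint moments of a number of eigenvalues that grows with $n$. For sign inputs and a quartic test function, Marinari, Parisi and Ritort \cite{MPR} computed the exponential rate non-rigorously, by replacing the Fourier transform with a generic unitary matrix. Replacements of this kind have been justified for iterative algorithms with a fixed number of steps and for diagrams of fixed size \cite{DLS}, \cite{GJKP}. Here we construct an expansion that converges uniformly in $n$. It gives the constant in front of the exponential as well as the rate, and it allows complex test functions.

Let $X_0,X_1,\ldots$ be i.i.d. real random variables. The circulant matrix with input sequence $\{X_j/\sqrt n\}$ and its eigenvalues are
$$
C_n=\frac1{\sqrt n}\big(X_{(l-j)\bmod n}\big)_{0\le j,l<n},\qquad
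\lambda_k=\frac1{\sqrt n}\sum_{j=0}^{n-1}X_je^{2\pi ijk/n}.
$$

\begin{definition}
The input is \emph{admissible} if $X_0$ is symmetric and subgaussian, $\E X_0^2=1$, and either $X_0$ is bounded or $\limsup_{|t|\to\infty}|\E e^{itX_0}|<1$ (Cram\'er's condition).
\end{definition}

Random signs are admissible. So is every law of variance one allowed in the total variation theorem of \cite{AS18}, since such a law has an absolutely continuous component.

\begin{definition}
For $\eta>0$ and a complex function $g$ of class $C^{20}$ on $\R$ or on $\R^2=\CC$, let
$$
\|g\|_\eta=\max_{|\beta|\le20}\ \sup_y|\partial^\beta g(y)|e^{-\eta|y|^2}.
$$
The function $g$ is \emph{even} if $g(-y)=g(y)$.
\end{definition}

We now describe the quantities that appear in the asymptotic formula. For $a\in\CC^2$ close to $0$ and $y\in\R^2$, put
$$
U=\Big(\frac{X_0+X_1}{\sqrt2},\frac{X_0-X_1}{\sqrt2}\Big),\quad q_a(y)=a_1y_1^2+a_2y_2^2,\quad \psi(a)=\log\E e^{q_a(U)},
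$$
and $v=(v_1,v_2)=\nabla\psi(a)$. Let $\nu$ be the law of $U$. Let $\gamma_{v_p}$ be the complex measure on $\R$ with density $(2\pi v_p)^{-1/2}e^{-y^2/(2v_p)}$, and let $\gamma_v=\gamma_{v_1}\otimes\gamma_{v_2}$. Given $g:\CC\to\CC$, set $G(y)=g(z)g(\bar z)$ with $z=(y_1+iy_2)/\sqrt2$, and
$$
d\nu_a=e^{q_a-\psi(a)}d\nu,\qquad \mathcal Z(a)=\int Ge^{-q_a}d\gamma_v,\qquad d\mu_a=\mathcal Z(a)^{-1}Ge^{-q_a}d\gamma_v .
$$
We choose $a$ so that $\mu_a$ and $\nu_a$ have the same second moments:
\begin{equation}\label{eq:fixed}
\int y_p^2\,d\mu_a=v_p,\qquad p=1,2.
\end{equation}
For $g$ near $1$ there is a unique small solution $a$, by Lemma \ref{lem:fixed} below. For this $a$ define
$$
\Lambda(g)=\tfrac12\big(\psi(a)+\log\mathcal Z(a)\big),\qquad
B(g)=\E e^{a_1X_0^2}\int_\R g(y)e^{-a_1y^2}d\gamma_{v_1}(y),
$$
and define two $2\times2$ matrices of normalized fourth cumulants by
$$
\sK_{pp'}=\int\frac{y_p^2y_{p'}^2}{v_pv_{p'}}d\nu_a-1-2\cdot\mathbf 1_{p=p'},\qquad
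\sM_{pp'}=\int\frac{y_p^2y_{p'}^2}{v_pv_{p'}}d\mu_a-1-2\cdot\mathbf 1_{p=p'}.
$$
All logarithms and square roots are principal branches.

\begin{theorem}\label{thm:szego}
Suppose the input is admissible. There are $\eta,\eps_0,C>0$, depending only on the law of $X_0$, such that the following hold for every even $g:\CC\to\CC$ with $\|g-1\|_\eta\le\eps_0$.
\begin{itemize}
\item[(i)] For every $n\ge1$,
$$
\big|e^{-n\Lambda(g)}\,\E\det g(C_n)-1\big|\le C\|g-1\|_\eta .
$$
\item[(ii)] Let $d=1$ for odd $n$ and $d=2$ for even $n$. Then, as $n\to\infty$,
$$
\E\det g(C_n)=(1+o(1))\,e^{(n-d)\Lambda(g)}B(g)^d\,
\frac{\exp\big(-\frac1{16}\Tr\sK\sM\big)}{\sqrt{\det\big(I-\frac14\sK\sM\big)}}.
$$
\end{itemize}
\end{theorem}

The formula for $\Lambda$ shows what universality means at the exponential scale. The term $\psi$ accounts for the two quadratic statistics $\Tr C_nC_n^*=\sum_jX_j^2$ and $\Tr C_n^2=\sum_jX_jX_{-j\bmod n}$. The other term is a Gaussian integral, whatever the input law.

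Our second result says that linear eigenvalue statistics obey Cram\'er's theorem in the same form as sums of i.i.d. variables. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:cramer}
Suppose the input is admissible. Let $f:\CC\to\R$ be even and of class $C^{20}$, with $f(z)=O(1+|z|^2)$ and with derivatives up to order $20$ of polynomial growth. Then $\Lambda_f(\theta)=\Lambda(e^{\theta f})$ is holomorphic near $0$. The following hold with constants depending only on $f$ and the law of $X_0$.
\begin{itemize}
\item[(i)] For all $n,l\ge1$, the $l$-th cumulant of $\Tr f(C_n)$ differs from $n\Lambda_f^{(l)}(0)$ by at most $C^ll!$.
\item[(ii)] Suppose $\sigma_f^2=\Lambda_f''(0)>0$. For small $y$ put $I_f(y)=\theta\Lambda_f'(\theta)-\Lambda_f(\theta)$, where $\theta$ is the small solution of $\Lambda_f'(\theta)=\Lambda_f'(0)+y$. There is $c>0$ such that, uniformly for $0\le x\le c\sqrt n$,
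\begin{multline*}
\PP\big(\Tr f(C_n)\ge n\Lambda_f'(0)+x\sigma_f\sqrt n\big)\\
=(1-\Phi(x))\exp\Big(\frac{x^2}2-nI_f\Big(\frac{x\sigma_f}{\sqrt n}\Big)\Big)\Big(1+O\Big(\frac{1+x}{\sqrt n}\Big)\Big).
\end{multline*}
\end{itemize}
\end{theorem}

The mean and variance are explicit. Let $Z$ be standard Gaussian in $\R^2$, let $F(y)=f(z)+f(\bar z)$, and let $b_p=\frac12\cov(F(Z),Z_p^2)$. Then
\begin{equation}\label{eq:variance}
\Lambda_f'(0)=\tfrac12\E F(Z),\qquad \sigma_f^2=\tfrac12\var\big(F(Z)-q_b(Z)\big)+\tfrac12\var q_b(U).
\end{equation}
In particular $\sigma_f>0$ whenever $F$ is not a polynomial of degree at most two.

In Theorem \ref{thm:szego} the function $g$ may vanish outside a large disc. This gives the lower tail of the spectral norm.

\begin{corollary}\label{cor:norm}
For an admissible input there are $c,x_0>0$ such that, uniformly in $n\ge1$ and $x\ge x_0$,
$$
-\log\PP(\|C_n\|\le x)=\frac n2e^{-x^2}\big(1+O(e^{-cx^2})\big)+O(e^{-cx^2}).
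$$
\end{corollary}

For $x^2=\log n+O(1)$ this recovers the Gumbel limit of Davis and Mikosch \cite{DM}. For fixed $x$ and sign inputs it counts the sequences with bounded Fourier transform, whose abundance goes back to Spencer \cite{spencer}.

The second application is to the periodic version of Bernasconi's model \cite{bernasconi} of binary sequences with low autocorrelation. For $x\in\{\pm1\}^{\Z/n\Z}$ let $H(x)=\frac1n\sum_{l=1}^{n-1}(\sum_jx_jx_{j+l})^2$.

\begin{corollary}\label{cor:labs}
Let $\theta>0$ be sufficiently small. Choose $b\in\R$ so that the probability density proportional to $w(u)=e^{-2\theta(u-1)^2-b(u-1)-u}$ on $(0,\infty)$ has mean $1$, and let $s$ be its variance. Then, with $d$ as in Theorem \ref{thm:szego} and $Z_1$ standard normal,
$$
\sum_xe^{-\theta H(x)}\sim2^n\Big(\int_0^\infty w(u)\,du\Big)^{\frac{n-d}2}\Big(\E e^{-\theta(Z_1^2-1)^2-\frac b2(Z_1^2-1)}\Big)^d\,\frac{e^{(s-1)/4}}{\sqrt s}.
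$$
\end{corollary}

This is the model studied in \cite{MPR}, where it was noticed that the $1/n$ correction to the free energy depends on the parity of $n$. Corollary \ref{cor:labs} determines that correction.

\begin{remark}
Neither the evenness nor the smallness hypothesis can simply be deleted. As noted in \cite{AS18}, $\Tr C_n=\sqrt nX_0$. So for signs and $g(z)=e^{\theta\re z}$ we have $\E\det g(C_n)=\cosh(\theta\sqrt n)$, whose zeros approach $\theta=0$. Next, if $n\equiv3\pmod4$ is prime, the Legendre sequence has $H<1$ (see \cite{MPR}). But the $b$ of Corollary \ref{cor:labs} minimizes $\int w$, so $\int w\to0$ as $\theta\to\infty$, and the formula fails for large $\theta$. We do not treat asymmetric inputs or test functions with an odd part, and we do not find the largest possible $\eps_0$.
\end{remark}

The proof of Theorem \ref{thm:szego} begins with a quadratic change of measure, after which each conjugate pair of eigenvalues contributes a factor $1+r$, with $r$ orthogonal to cubic polynomials. The main estimate, Proposition \ref{prop:main}, bounds the total contribution of all sets of $m$ frequencies by $(C\|r\|)^m$, with no dependence on $n$. The difficulty is that the Fourier matrix has structured submatrices in which little cancellation occurs. We show that these are rare, because they can be predicted from small random samples of their own rows and columns. The sampling is Maurey's empirical method, which was applied to Fourier matrices in \cite{RV}. The counting is in the spirit of the container method \cite{BMS}, \cite{ST}. The passage to Theorem \ref{thm:cramer} is Cram\'er's classical argument, see \cite[Chapter XVI]{feller} and \cite{FMN}.

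Section \ref{sec:szego} deduces Theorem \ref{thm:szego} from Proposition \ref{prop:main}. Section \ref{sec:cramer} contains the proofs of Theorem \ref{thm:cramer} and the corollaries, and Section \ref{sec:main} proves the proposition.

\section{Proof of Theorem \ref{thm:szego}}\label{sec:szego}

We start with the setting of the main estimate. On $\CC^n$, the product $z\cdot w=\sum z_iw_i$ is bilinear and $|z|$ is the Hermitian norm. Consider two orthogonal decompositions
$$
\R^n=\bigoplus_{j\in\cJ}E_j=\bigoplus_{k\in\cK}F_k
$$
into subspaces of dimension one or two, each with a fixed orthonormal basis. Let $P_j,Q_k$ be the orthogonal projections, and $E_j^\CC,F_k^\CC$ the complexifications. For each $j$ let $\nu_j$ be a complex measure on $E_j$, invariant under $x\mapsto-x$, with $\nu_j(E_j)=1$. For $u\in E_j$ put
$$
\phi_j(u)=\int e^{iu\cdot x}d\nu_j,\qquad D_j(u)=\min_\pm\Big(\int(1+|x|^2)\,|e^{iu\cdot x}\mp1|^2\,d|\nu_j|\Big)^{1/2}.
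$$
We assume the following for some $\kappa\ge1$.
\begin{itemize}
\item[(A1)] $\|P_jQ_k\|\le\kappa/\sqrt n$ and $\int e^{|x|^2/\kappa}d|\nu_j|\le\kappa$ for all $j,k$.
\item[(A2)] $V$ is a complex symmetric matrix that commutes with all $P_j$ and $Q_k$, and $\|V-I\|\le1/4$.
\item[(A3)] Apart from at most two \emph{exceptional} indices $j$, we have $\int xx^Td\nu_j=VP_j$ and $|\phi_j(u)|\le e^{-D_j(u)^2/\kappa}$ for all $u\in E_j$.
\end{itemize}
Let $\Et$ denote integration over $x\in\R^n$ against $\bigotimes_j\nu_j$. Let $\gamma_{V,k}$ be the complex measure of mass one on $F_k$ with density proportional to $e^{-y\cdot V^{-1}y/2}$. This density is $O(e^{-|y|^2/3})$, and its Fourier transform is $e^{-\xi\cdot V\xi/2}$.

\begin{proposition}\label{prop:main}
Assume {\rm(A1)--(A3)}. There are $\eta_1\in(0,1/10)$ and $C$, depending only on $\kappa$, with the following property. Let $\cK_0\subset\cK$ have at most two elements, and let $r_k:F_k\to\CC$ satisfy $\|r_k\|_{\eta_1}\le1$ for all $k$. For $k\notin\cK_0$, suppose that $\int r_kP\,d\gamma_{V,k}=0$ for every polynomial $P$ of degree at most three. Then for every $m\ge0$,
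$$
\sum_{S\subset\cK\setminus\cK_0,\ |S|=m}\Big|\Et\prod_{k\in S\cup\cK_0}r_k(Q_kx)\Big|\le C^{m+1}.
$$
\end{proposition}

We also need to solve \eqref{eq:fixed}. Write $\gamma=\gamma_{(1,1)}$, and let $\mathcal B$ be the Banach space of continuous functions on $\R^2$ with norm $\sup|G(y)|e^{-|y|^2/10}$.

\begin{lemma}\label{lem:fixed}
For $G$ close to $1$ in $\mathcal B$, equation \eqref{eq:fixed} has a unique solution $a$ in a fixed neighbourhood of $0$. It is holomorphic in $G$, and it is a critical point of $\psi+\log\mathcal Z$. Moreover,
$$
|a|\le C\max_p\Big|\int(y_p^2-1)G\,d\gamma\Big|,\qquad \Big|2\Lambda-\log\int G\,d\gamma\Big|\le C|a|^2 .
$$
\end{lemma}

We take these two statements for granted for now and prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:szego}]
\emph{Step 1: the decompositions.} Identify $\R^n$ with the functions on $\Z/n\Z$, and take $\cJ=\cK=\{0,\ldots,\lfloor n/2\rfloor\}$. For $0<j,k<n/2$, let $E_j$ and $F_k$ have the bases
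$$
\frac{\mathbf 1_j+\mathbf 1_{-j}}{\sqrt2},\ \frac{\mathbf 1_j-\mathbf 1_{-j}}{\sqrt2}
\qquad\text{and}\qquad
\sqrt{\frac2n}\cos\frac{2\pi k\,\cdot}n,\ \sqrt{\frac2n}\sin\frac{2\pi k\,\cdot}n .
$$
There are $(n-d)/2$ such indices. The remaining $d$ indices, namely $0$ and possibly $n/2$, are the exceptional $j$ and also form $\cK_0$. For them $E_j$ and $F_k$ are spanned by $\mathbf 1_j$ and $n^{-1/2}\cos(2\pi k\cdot/n)$. We have $\|P_jQ_k\|\le2/\sqrt n$.

Let $X=(X_0,\ldots,X_{n-1})$. The vectors $P_jX$ are independent, with law $\nu$ when $j$ is not exceptional. The coordinates of $Q_kX$ are $\sqrt2(\re\lambda_k,\im\lambda_k)$ for $k\notin\cK_0$, and $\lambda_k$ for $k\in\cK_0$. Also $\lambda_{n-k}=\bar\lambda_k$.

For small $a$, let $V$ act as $v_1$ on even functions and as $v_2$ on odd functions. Let $\nu_j=\nu_a$ for non-exceptional $j$. For exceptional $j$, let $\nu_j$ be the law of $X_0$ multiplied by $e^{a_1x^2}/\E e^{a_1X_0^2}$. Conditions (A1) and (A2) are clear. The covariance condition in (A3) holds because $v=\nabla\psi(a)$ and $\nu$ is invariant under a sign change of either coordinate.

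For the rest of (A3), let $\hat\nu(u)=\int\cos(u\cdot x)\,d\nu$, choose $\varsigma=\pm1$ with $\varsigma\hat\nu(u)\ge0$, and put $\ell=1-|\hat\nu(u)|$. For some $c_0>0$,
\begin{equation}\label{eq:adm}
\int e^{c_0|x|^2}\big(1-\varsigma\cos(u\cdot x)\big)\,d\nu\le C\ell .
\end{equation}
This is obvious if $X_0$ is bounded. Under Cram\'er's condition $\ell\ge c\min(1,|u|^2)$, while the left side is at most $C\min(1,|u|^2)$. For small $a$, \eqref{eq:adm} gives $D_j(u)^2\le C\ell$ and
$$
|\phi_j(u)-\hat\nu(u)|=\Big|\int\big(1-\varsigma\cos(u\cdot x)\big)\,d(\nu_a-\nu)\Big|\le C|a|\ell\le\ell/2 .
$$
Thus $|\phi_j(u)|\le1-\ell/2$. So (A1)--(A3) hold with a single $\kappa$ for all $n$ and all small $a$. We take $\eta=\eta_1/4$.

\emph{Step 2: proof of {\rm(i)}.} Put $\eps=\|g-1\|_\eta$ and let $a$ solve \eqref{eq:fixed}. By Lemma \ref{lem:fixed}, $a$ and $\Lambda(g)$ are $O(\eps)$. Define
$$
r=\mathcal Z(a)^{-1}Ge^{-q_a}-1\ \text{ on }\R^2,\qquad g_*(y)=g(y)e^{-a_1y^2}\ \text{ on }\R.
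$$
The Leibniz rule gives $\|r\|_{2\eta}+\|g_*-1\|_{2\eta}\le C\eps$. The function $r$ is even in each coordinate, and $\int r\,d\gamma_v=\int y_p^2r\,d\gamma_v=0$ by \eqref{eq:fixed}. Hence $r$ is orthogonal to all polynomials of degree at most three.

Read $q_a(y)$ as $a_1y^2$ on the one-dimensional blocks. Then $\sum_jq_a(P_jx)=\sum_kq_a(Q_kx)$, because both sides equal $a_1|x^+|^2+a_2|x^-|^2$, where $x^\pm$ are the even and odd parts of $x$. Consequently
\begin{equation}\label{eq:expansion}
\E\det g(C_n)=e^{(n-d)\Lambda(g)}\big(\E e^{a_1X_0^2}\big)^d\sum_{m\ge0}T_{m,n},
\end{equation}
where
$$
T_{m,n}=\sum_{S\subset\cK\setminus\cK_0,\ |S|=m}\Et\prod_{k\in\cK_0}g_*(Q_kx)\prod_{k\in S}r(Q_kx).
$$
Proposition \ref{prop:main} gives $|T_{m,n}|\le C(C\eps)^m$. Writing $g_*=1+(g_*-1)$, it also gives $T_{0,n}=1+O(\eps)$. This proves (i).

\emph{Step 3: reduction of {\rm(ii)} to polynomials.} Let $W=\Gamma Z$, where $\Gamma$ is a complex matrix with $\Gamma\Gamma^T=\sK$. We claim that for fixed $m$,
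\begin{equation}\label{eq:term}
T_{m,n}=\Big(\int g_*d\gamma_{v_1}\Big)^d\,\frac1{8^mm!}\,\E\big(W\cdot\sM W-\tfrac12\Tr\sK\sM\big)^m+o(1).
\end{equation}
Since $\sM=O(\eps)$, we have $\E e^{W\cdot\sM W/8}=\det(I-\sK\sM/4)^{-1/2}$. So (ii) follows from \eqref{eq:expansion}, \eqref{eq:term} and dominated convergence.

Define Hermite polynomials by $\sum_\beta\xi^\beta H_\beta(y)/\beta!=\exp(\xi\cdot V^{-1/2}y-\xi\cdot\xi/2)$, and put $r_\beta=\int rH_\beta\,d\gamma_v$. Then $r_{(4,0)}=\sM_{11}$, $r_{(2,2)}=\sM_{12}$ and $r_{(0,4)}=\sM_{22}$. All other $r_\beta$ with $|\beta|\le4$ vanish. Keep $a$ fixed and use these identities to regard $\sM$ as a linear function of $r$. Then \eqref{eq:term} makes sense for any pair $(r,g_*)$ in which $r$ has the evenness and orthogonality properties of Step 2.

On the space of such pairs, with the norm $\|\cdot\|_{\eta_1}$, the main term of \eqref{eq:term} is continuous. The polynomials $T_{m,n}$ are bounded on balls uniformly in $n$, so they are equicontinuous by Cauchy's estimate. Further, a function with finite $\|\cdot\|_{2\eta}$ norm is a $\|\cdot\|_{\eta_1}$ limit of polynomials. To see this, cut it off smoothly, periodize it with a large period, approximate in $C^{20}$ by trigonometric polynomials, and truncate their Taylor series. Symmetrizing and subtracting the Hermite components of degree at most three restores the conditions on $r$. It therefore suffices to prove \eqref{eq:term} when $r$ and $g_*$ are polynomials.

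\emph{Step 4: the polynomial case.} Now $r=\sum_\beta r_\beta H_\beta/\beta!$, and similarly for $g_*$. Let $\xi=\sum_{k\in S\cup\cK_0}\xi_k$ with $\xi_k\in F_k$. Then $\Et\prod_kH_{\beta_k}(Q_kx)/\beta_k!$ is the coefficient of $\prod_k\xi_k^{\beta_k}$ in
$$
\Et\exp\big(\xi\cdot V^{-1/2}x-\xi\cdot\xi/2\big)=\exp\sum_j\ell_j(P_j\xi).
$$
Each $\ell_j$ is an even power series without constant term. For non-exceptional $j$,
$$
\ell_j(t)=\tfrac1{24}\big(\sK_{11}t_1^4+6\sK_{12}t_1^2t_2^2+\sK_{22}t_2^4\big)+O(|t|^6).
$$
Uniformly in $S$, the coefficients of degree $b$ in $\sum_j\ell_j(P_j\xi)$ are $O(n^{-1})$ for $b=2$ and $O(n^{1-b/2})$ for $b\ge4$. Thus they are $O(n^{-b/4})$, and are $o(n^{-b/4})$ unless $b=4$. There are $O(n^m)$ sets $S$. So only the terms with $|\beta_k|=4$ on $S$ and $\beta_k=0$ on $\cK_0$ survive in the limit, and only the quartic part of the exponent contributes to them. This produces the factor $(\int g_*d\gamma_{v_1})^d$, and we may set $\xi_k=0$ on $\cK_0$.

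For non-exceptional $j$ the coordinates of $P_j\xi$ are
$$
t_1=\frac2{\sqrt n}\sum_{k\in S}\xi_{k,1}\cos\frac{2\pi jk}n,\qquad t_2=\frac2{\sqrt n}\sum_{k\in S}\xi_{k,2}\sin\frac{2\pi jk}n .
$$
All but $O(n^{m-1})$ sets $S$ satisfy no relation $\sum_{k\in S}c_kk\equiv0\pmod n$ with integers $c_k$ such that $0<\sum|c_k|\le4$. For these sets, the average over $j\in\Z/n\Z$ of a quartic form in $t$ can be computed as if the angles $2\pi jk/n$ were independent and uniform. Put $N_k=(\xi_{k,1}^2,\xi_{k,2}^2)$ and $N=\sum_kN_k$. Up to coefficients of size $O(n^{-2})$, the quartic part of the exponent is then
$$
\frac1{4n}\Big(N\cdot\sK N-\frac12\sum_{k\in S}N_k\cdot\sK N_k\Big)
=\log\E\prod_{k\in S}\exp\Big(\frac{W\cdot N_k}{\sqrt{2n}}-\frac{N_k\cdot\sK N_k}{8n}\Big).
$$
The part of the $k$-th factor that has degree four in $\xi_k$ is $\frac1{4n}\big((W\cdot N_k)^2-\frac12N_k\cdot\sK N_k\big)$. Replacing each monomial $\xi_k^\beta$ by $r_\beta$ turns it into $\frac1{4n}(W\cdot\sM W-\frac12\Tr\sK\sM)$. The number of sets $S$ is $(1+o(1))(n/2)^m/m!$, and \eqref{eq:term} follows.
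\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
The functions $\Psi_p(a,G)=\int y_p^2d\mu_a-v_p$ are holomorphic near $(0,1)\in\CC^2\times\mathcal B$. Since $v=(1,1)$ at $a=0$,
$$
\Psi_p(a,1)=\frac{v_p}{1+2a_pv_p}-v_p=-2a_p+O(|a|^2).
$$
The implicit function theorem gives existence, uniqueness and holomorphy, together with $|a|\le C|\Psi(0,G)|$. This is the first bound. Differentiating under the integral sign,
$$
\frac{\partial}{\partial a_p}(\psi+\log\mathcal Z)=-\Psi_p+\sum_{p'}\frac{\partial v_{p'}}{\partial a_p}\frac{\Psi_{p'}}{2v_{p'}^2},
$$
which vanishes at the solution. Taylor's formula at this critical point, evaluated at $0$, gives the second bound.
\end{proof}

\section{Proofs of Theorem \ref{thm:cramer} and the corollaries}\label{sec:cramer}

We use Esseen's smoothing inequality in the following form.

\begin{result}[{\cite[Section XVI.3]{feller}}]\label{res:esseen}
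There is an absolute constant $C$ such that for every integrable real random variable $Y$ and every $T>0$,
$$
\sup_y|\PP(Y\le y)-\Phi(y)|\le C\int_{-T}^T\big|\E e^{itY}-e^{-t^2/2}\big|\frac{dt}{|t|}+\frac CT .
$$
\end{result}

\begin{proof}[Proof of Theorem \ref{thm:cramer}]
For small complex $\theta$ we have $\|e^{\theta f}-1\|_\eta\le C|\theta|$, and $\theta\mapsto e^{\theta F}\in\mathcal B$ is holomorphic. By Theorem \ref{thm:szego}(i), on a disc around $0$ that does not depend on $n$,
\begin{equation}\label{eq:mgf}
\E e^{\theta\Tr f(C_n)}=\exp\big(n\Lambda_f(\theta)+\rho_n(\theta)\big),\qquad|\rho_n(\theta)|\le C|\theta|,
\end{equation}
with $\Lambda_f$ and $\rho_n$ holomorphic. Cauchy's estimate for $\rho_n$ proves (i).

Next we check \eqref{eq:variance}. Since $a$ is a critical point, $\Lambda_f'(\theta)=\frac12\int F\,d\mu_a$. Differentiating \eqref{eq:fixed} at $\theta=0$ gives $a'=b$, and so $v'=\nabla^2\psi(0)b$. Hence
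$$
2\Lambda_f''(0)=\cov\Big(F(Z),F(Z)-q_b(Z)+\tfrac12q_{v'}(Z)\Big)=\var\big(F(Z)-q_b(Z)\big)+b\cdot\nabla^2\psi(0)b,
$$
and the last term equals $\var q_b(U)$.

For (ii), choose $\theta\ge0$ with $\Lambda_f'(\theta)=\Lambda_f'(0)+x\sigma_f/\sqrt n$. Let $\E_\theta$ be the expectation under the probability measure with density proportional to $e^{\theta\Tr f(C_n)}$, and put
$$
Y=\frac{\Tr f(C_n)-n\Lambda_f'(\theta)}{(n\Lambda_f''(\theta))^{1/2}},\qquad x'=\theta\big(n\Lambda_f''(\theta)\big)^{1/2}=x\Big(1+O\Big(\frac x{\sqrt n}\Big)\Big).
$$
By \eqref{eq:mgf}, for $|t|\le c'\sqrt n$ we have $\E_\theta e^{itY}=\exp\big(-t^2/2+O((|t|+|t|^3)/\sqrt n)\big)$. If $c'$ is small, this differs from $e^{-t^2/2}$ by at most $Cn^{-1/2}(|t|+|t|^3)e^{-t^2/4}$. By Result \ref{res:esseen}, the distribution function of $Y$ under $\E_\theta$ is within $O(n^{-1/2})$ of $\Phi$. The probability in (ii) therefore equals
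$$
e^{-nI_f(x\sigma_f/\sqrt n)+\rho_n(\theta)}\,\E_\theta\big[e^{-x'Y}\mathbf 1_{Y\ge0}\big]
=e^{-nI_f(x\sigma_f/\sqrt n)+\rho_n(\theta)}\big(\mathcal M(x')+O(n^{-1/2})\big),
$$
where $\mathcal M(y)=\int_0^\infty e^{-yu}d\Phi(u)=e^{y^2/2}(1-\Phi(y))$. Here we used that $u\mapsto e^{-x'u}\mathbf 1_{u\ge0}$ has total variation at most $2$. For $y\ge0$ we have $\mathcal M(y)\ge c/(1+y)$ and $|\mathcal M'(y)|\le C/(1+y)^2$. Since $\rho_n(\theta)=O(x/\sqrt n)$, part (ii) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:norm}]
Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\delta=e^{-\eta x^2/50}$, and put $g_+(z)=\chi((|z|^2-x^2)/\delta)$ and $g_-(z)=\chi(1+(|z|^2-x^2)/\delta)$. Then
$$
\E\det g_-(C_n)\le\PP(\|C_n\|\le x)\le\E\det g_+(C_n),
$$
and $\|g_\pm-1\|_\eta\le C(x/\delta)^{20}e^{-\eta x^2}\le Ce^{-\eta x^2/2}$. Under $\gamma$ the variable $|z|^2$ is standard exponential. So for both functions $\int G\,d\gamma=1-e^{-x^2}(1+O(\delta))$, and Lemma \ref{lem:fixed} gives $|a|\le Cx^2e^{-x^2}$ and $2\Lambda(g_\pm)=-e^{-x^2}(1+O(\delta))$. Now apply Theorem \ref{thm:szego}(i).
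\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:labs}]
Take sign inputs. Parseval's identity gives $H(X)=\sum_k(|\lambda_k|^2-1)^2$. We apply Theorem \ref{thm:szego}(ii) to $g(z)=e^{-\theta(|z|^2-1)^2}$, for which $\|g-1\|_\eta=O(\theta)$. Here $\psi(a)=\log\frac12(e^{2a_1}+e^{2a_2})$. By symmetry and uniqueness, $a_1=a_2$ is real, and so $v=(1,1)$. With $b=2a_1$, the variable $u=|y|^2/2$ has density proportional to $w$ under $\mu_a$, and \eqref{eq:fixed} says that its mean is $1$. This determines $b$, since the mean is strictly decreasing in $b$. We get $e^{2\Lambda}=\int w$, and $B(g)$ is the expectation in the statement. Finally, all entries of $\sK$ equal $-1$ and the entries of $\sM$ add up to $4(s-1)$. Hence $\Tr\sK\sM=-4(s-1)$ and $\det(I-\sK\sM/4)=s$.
\end{proof}

\section{Proof of Proposition \ref{prop:main}}\label{sec:main}

Throughout this section we assume (A1)--(A3), and $c,C$ denote positive constants that depend only on $\kappa$. For $\xi,e\in F_k^\CC$ with $|e|=1$, define
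$$
h_{\xi,e}(x)=\frac{d^4}{da^4}\Big|_{a=0}\exp\Big(i(\xi+ae)\cdot x+a\,e\cdot V\xi+\frac{a^2}2\,e\cdot Ve\Big).
$$
We shall write each $r_k$ as an integral of these functions. For moderate frequencies $\xi$ they satisfy the following bound, in which the parameter $\tau$ will absorb all the other frequencies.

\begin{lemma}\label{lem:low}
There is $A\ge\kappa$, depending only on $\kappa$, such that for all $m\ge0$ and $\tau\in\CC^n$,
$$
\sum_{S\subset\cK,\ |S|=m}\ \sup\frac{\big|\Et\big[e^{i\tau\cdot x}\prod_{k\in S}h_{\xi_k,e_k}(x)\big]\big|}{\prod_{k\in S}(1+|\xi_k|)^4e^{A|\im\xi_k|^2}}\le C^{m+1}e^{A|\im\tau|^2}.
$$
The supremum is over $\xi_k,e_k\in F_k^\CC$ with $|\xi_k|\le(n/m)^{1/8}$ and $|e_k|=1$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:main}, given Lemma \ref{lem:low}]
Take $\eta_1=1/(30A)$. The Fourier transform of $r_k(y)e^{-2\eta_1|y|^2}$ is $O((1+|\xi|)^{-20})$. Also $e^{2\eta_1|y|^2}=\E e^{2\sqrt{\eta_1}Z\cdot y}$ for a standard Gaussian $Z$ in $F_k$. Hence there is a complex measure $\rho_k$ on $F_k^\CC$ such that
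\begin{equation}\label{eq:fourier}
r_k(y)=\int e^{i\xi\cdot y}d\rho_k(\xi),\qquad\int(1+|\xi|)^{16}e^{3A|\im\xi|^2}d|\rho_k|\le C .
\end{equation}

Let $k\notin\cK_0$. The integral $\int y^\beta e^{i\xi\cdot y}d\gamma_{V,k}$ is $e^{-\xi\cdot V\xi/2}$ times a polynomial with leading term $(iV\xi)^\beta$. So the orthogonality assumption gives
\begin{equation}\label{eq:orth}
\int P(\xi)e^{-\xi\cdot V\xi/2}d\rho_k=0\qquad\text{if }\deg P\le3 .
\end{equation}
Apply Taylor's formula on $[0,1]$ to $\lambda\mapsto\exp(i\lambda\xi\cdot y-(1-\lambda^2)\xi\cdot V\xi/2)$. The value at $1$ is $e^{i\xi\cdot y}$, and the cubic Taylor polynomial integrates to zero by \eqref{eq:orth}. What remains is
$$
r_k(y)=\int\!\!\int_0^1\frac{(1-\lambda)^3}6|\xi|^4e^{-(1-\lambda^2)\xi\cdot V\xi/2}\,h_{\lambda\xi,\,\xi/|\xi|}(y)\,d\lambda\,d\rho_k(\xi).
$$
By (A2) the exponential has modulus at most $e^{|\im\xi|^2}$. Thus
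$$
r_k=\int h_{\xi,e}\,d\varrho_k(\xi,e),\qquad\int(1+|\xi|)^{12}e^{2A|\im\xi|^2}d|\varrho_k|\le C .
$$

The case $m=0$ of the proposition follows from \eqref{eq:fourier} and Lemma \ref{lem:low}. For $m\ge1$, split $r_k=r_k'+r_k''$, where $r_k'$ is the integral over $|\xi|\le(n/m)^{1/8}$. Cauchy's formula on the circle $|a|=1/(1+|\xi|)$ writes $h_{\xi,e}$ as an integral of the exponentials $e^{i(\xi+ae)\cdot y}$ against a measure of total variation at most $C(1+|\xi|)^4$. On the range of $r_k''$ we have $(1+|\xi|)^{-8}\le m/n$. Therefore
\begin{equation}\label{eq:high}
r_k''(y)=\int e^{i\zeta\cdot y}d\rho_k''(\zeta),\qquad\int e^{A|\im\zeta|^2}d|\rho_k''|\le Cm/n .
\end{equation}

Expand $\prod_{k\in S}(r_k'+r_k'')$, and fix the set $S''$ of indices at which $r_k''$ is chosen. Let $l=|S''|$. Insert \eqref{eq:high} for $k\in S''$ and \eqref{eq:fourier} for $k\in\cK_0$, and let $\tau$ be the sum of the corresponding frequencies $\zeta_k$. By orthogonality $|\im\tau|^2=\sum|\im\zeta_k|^2$. Fubini's theorem applies by (A1), because $A\ge\kappa$. Lemma \ref{lem:low}, with $m-l$ in place of $m$, bounds the sum over $S\setminus S''$ by $C^{m+1}(m/n)^l$. Since $\sum_l\binom nl(m/n)^l\le e^m$, the proposition follows.
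\end{proof}

The proof of Lemma \ref{lem:low} rests on two further lemmas. The first compares $\phi_j$ with a Gaussian near every point where $|\phi_j|$ is close to one. For discrete inputs such points occur far from the origin too.

\begin{lemma}\label{lem:site}
For each $j$ there are a $C$-Lipschitz function $\delta_j:E_j^\CC\to[0,1]$ and a map $s_j:E_j^\CC\to E_j^\CC$ such that $|s_j(t)|\le C(\delta_j(t)+|\im t|)$ and
\begin{equation}\label{eq:lip}
\big|V(t-t')-s_j(t)+s_j(t')\big|\le C|t-t'|\big(\delta_j(t)^2+|t-t'|^2\big).
\end{equation}
Moreover, the Taylor coefficients of
$$
G_{j,t}(z)=\phi_j(t+z)\exp\big(z\cdot s_j(t)+z\cdot Vz/2\big)=\sum_\beta c_{j,\beta}(t)z^\beta,\qquad z\in E_j^\CC,
$$
satisfy, with $b=|\beta|$,
\begin{equation}\label{eq:coef}
|c_{j,\beta}(t)|\le e^{-c\delta_j(t)^2+C|\im t|^2}\times
\begin{cases}1,&b=0,\\ C^bb^{-b/2}\delta_j(t)^{(4-b)_+},&b\ge1.\end{cases}
\end{equation}
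For exceptional $j$, the $1$ in \eqref{eq:coef} is replaced by $C$.
\end{lemma}

The second lemma counts structured submatrices, and is the heart of the argument. Let $S\subset\cK$, $T\subset\cJ$ and $L>0$, and let $p$ be a nonnegative function on the disjoint union $\cJ\sqcup\cK$. Put
$$
\Pi_L(S,T;p)=\max\ \prod_{j\in T}\big(p_j+|P_jw|^2\big)\prod_{k\in S}\big(p_k+|Q_kz|^2\big),
$$
where the maximum is over $w\in\bigoplus_{k\in S}F_k^\CC$ and $z\in\bigoplus_{j\in T}E_j^\CC$ with $|w|^2+|z|^2\le L$.

\begin{lemma}\label{lem:count}
If $\|p\|_1\le L$ and $q\ge1$, then
$$
\sum_{|S|+|T|=q}\Pi_L(S,T;p)\le(CL/q)^q .
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:low}, given Lemmas \ref{lem:site} and \ref{lem:count}]
For $m=0$, multiply the bounds \eqref{eq:coef} with $\beta=0$. Now let $1\le m\le n$, and fix $S$ and $(\xi_k,e_k)_{k\in S}$. Let $\mathcal I$ be the integral in the numerator. Put
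\begin{gather*}
\xi=\sum_{k\in S}\xi_k,\qquad t=\tau+\xi,\qquad\delta_j=\delta_j(P_jt),\qquad s=\sum_js_j(P_jt),\\
\omega=V\xi-s,\qquad L=m+\sum_j\delta_j^2+|\im t|^2 .
\end{gather*}
Note that $|s|^2\le CL$.

\emph{Step 1: two Cauchy estimates.} Let $w(a)=\sum_{k\in S}a_ke_k$. Since $V$ commutes with both families of projections,
$$
\mathcal I=\Big(\prod_{k\in S}\partial_{a_k}^4\Big)\Big|_{a=0}\ e^{w(a)\cdot\omega}\prod_jG_{j,P_jt}\big(P_jw(a)\big).
$$
Use the coordinates on $\CC^n$ given by the bases of the $E_j$, and write multi-indices as $\beta=(\beta_j)_{j\in\cJ}$. By the Leibniz rule,
\begin{equation}\label{eq:leibniz}
\mathcal I=\sum_{l\in\{0,\ldots,4\}^S}\ \sum_\beta\ \mathcal P(l,\beta)\prod_{k\in S}\binom4{l_k}(e_k\cdot\omega)^{4-l_k}\prod_jc_{j,\beta_j}(P_jt),
\end{equation}
where
$$
\mathcal P(l,\beta)=\partial_a^l\,w(a)^\beta\Big|_{a=0}=\partial_z^\beta\prod_{k\in S}(e_k\cdot z)^{l_k}\Big|_{z=0}.
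$$
These two expressions agree because both equal $\partial_a^l\partial_z^\beta e^{w(a)\cdot z}$ at the origin. They vanish unless $|\beta|=|l|\le4m$.

Let $b_j=|\beta_j|$ and $T=\{j:b_j\ge1\}$. Apply Cauchy's estimate to the first expression on the torus $|a_k|=1$. Apply it to the second on the torus where each coordinate of $z$ has modulus equal to the square root of the corresponding entry of $\beta$. This gives $w\in\bigoplus_SF_k^\CC$ and $z\in\bigoplus_TE_j^\CC$ with $|w|^2=m$ and $|z|^2\le4m$ such that
$$
|\mathcal P(l,\beta)|\le24^m\prod_{j\in T}|P_jw|^{b_j},\qquad
|\mathcal P(l,\beta)|\le\prod_{j\in T}b_j^{b_j/2}\prod_{k\in S}|Q_kz|^{l_k}.
$$
Insert the geometric mean of these bounds, together with \eqref{eq:coef}, into \eqref{eq:leibniz}. Apart from $C^m$ and the exponentials in \eqref{eq:coef}, the indices $k\in S$ and $j\in T$ contribute the factors
\begin{gather*}
|Q_kz|^{l_k/2}|Q_k\omega|^{4-l_k}\le|Q_kz|^2+|Q_k\omega|^4,\\
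\big(|P_jw|^2/b_j\big)^{b_j/4}\delta_j^{(4-b_j)_+}\le\big(|P_jw|^2+\delta_j^4\big)e^{|P_jw|^2}.
\end{gather*}
Here we used the weighted AM--GM inequality and, for $b\ge4$, the inequality $(y/b)^{b/4}\le ye^y$. We have $\prod_je^{|P_jw|^2}\le e^m$, and each $T$ arises from at most $5^m\binom{12m}{4m}$ pairs $(l,\beta)$. Hence, with $p_j^*=\delta_j^4$ and $p_k^*=|Q_k\omega|^4$,
\begin{equation}\label{eq:step1}
|\mathcal I|\le C^me^{-cL+C|\im t|^2}\sum_{|T|\le4m}\Pi_{5m}(S,T;p^*).
\end{equation}

\emph{Step 2: a short list of weights.} Lemma \ref{lem:count} does not yet apply, because $p^*$ depends on $S$ and $\xi$. We replace $p^*$ by one of at most $C^m$ functions fixed in advance. Let $\alpha=m/n$ and $R=\alpha^{-1/8}$. Let $\mathcal F$ be the set of vectors $\hat\xi=R\sum_k\zeta_k$ in which at most $5m/R$ of the $\zeta_k\in F_k^\CC$ are nonzero, and all real coordinates of the $\zeta_k$ are integers of modulus at most $R+1$. Then
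$$
|\mathcal F|\le\sum_{i\le5m/R}\binom ni(CR^4)^i\le(CR^{13})^{5m/R}\le C^m .
$$
To each $\hat\xi\in\mathcal F$ associate $\hat t=\tau+\hat\xi$, $\hat\omega=V\hat\xi-\sum_js_j(P_j\hat t)$ and the weights
$$
p_j=\alpha+\delta_j(P_j\hat t)^4,\qquad p_k=\alpha+\min(1,|Q_k\hat\omega|)^4 .
$$
We claim that for every $T$ with $|T|\le4m$ there is $\hat\xi\in\mathcal F$ such that
\begin{equation}\label{eq:step2}
\|p\|_1\le CL,\qquad\Pi_{5m}(S,T;p^*)\le\Big(\frac{CL}m\Big)^{4m}\Pi_{5m}(S,T;p)\prod_{k\in S}(1+|\xi_k|)^4 .
\end{equation}

To find it, round each real coordinate of each $\xi_k$ to an adjacent integer, independently and without bias. Keep the rounded vector with probability $1/R$ and otherwise replace it by $0$, independently for each $k\in S$. Call the result $\zeta_k$. Then $\hat\xi=R\sum_{k\in S}\zeta_k$ has mean $\xi$. By (A1), $P_j(\hat\xi-\xi)$ is a sum of $m$ independent centred vectors of length at most $CR^2/\sqrt n$. So by Hoeffding's inequality, $\Delta_j=|P_j(\hat\xi-\xi)|$ satisfies
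$$
(\E\Delta_j^6)^{1/6}\le CR^2\sqrt\alpha=C\alpha^{1/4}.
$$
By Markov's inequality, some outcome lies in $\mathcal F$ and satisfies
$$
\sum_j\Delta_j^4\le Cm,\qquad\sum_{j\in T}\Delta_j^4\le C\alpha m,\qquad\sum_j\Delta_j^2(\delta_j^4+\Delta_j^4)\le C\sqrt\alpha\,L .
$$
The last bound and \eqref{eq:lip} give $|\omega-\hat\omega|^2\le C\sqrt\alpha\,L$.

Since $\delta_j(\cdot)$ is Lipschitz, $\sum_jp_j\le m+C\sum_j(\delta_j^4+\Delta_j^4)\le CL$. Since $Q_k\omega=-Q_ks$ for $k\notin S$, we also have $\sum_kp_k\le2m+2|s|^2+2|\omega-\hat\omega|^2\le CL$. This is the first half of \eqref{eq:step2}.

For the second half, use $p\ge\alpha$ and $|Q_k\omega|\le2\min(1,|Q_k\omega|)(1+|\xi_k|)(1+|Q_ks|)$. For $j\in T$ and $k\in S$ we get
\begin{align*}
p_j^*&\le Cp_j\,\big(1+\Delta_j^4/\alpha\big),\\
p_k^*&\le Cp_k\,\big(1+|Q_k(\omega-\hat\omega)|^2/\sqrt\alpha\big)^2\big(1+|Q_ks|^2\big)^2(1+|\xi_k|)^4 .
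\end{align*}
Now $\prod_{j\in T}(1+\Delta_j^4/\alpha)\le e^{Cm}$. Also $\prod_{k\in S}(1+y_k)\le(CL/m)^m$ whenever $y_k\ge0$ and $\sum y_k\le CL$, by the AM--GM inequality. This proves \eqref{eq:step2}.

\emph{Step 3: summation.} We have $(L/m)^{4m}e^{-cL/2}\le C^m$ and $e^{-cL/2}\le e^{-c'\|p\|_1}$. Also $|\im t|^2\le2|\im\tau|^2+2\sum_k|\im\xi_k|^2$. So if $A$ is large enough, \eqref{eq:step1} and \eqref{eq:step2} bound the ratio in Lemma \ref{lem:low} by
$$
C^me^{A|\im\tau|^2}\sum_{\hat\xi\in\mathcal F}e^{-c'\|p\|_1}\sum_{|T|\le4m}\Pi_{5m}(S,T;p).
$$
Here $p$ depends only on $\hat\xi$, $m$ and $\tau$. Sum over $S$ and apply Lemma \ref{lem:count} with $5m+\|p\|_1$ in place of $L$. Each $\hat\xi$ contributes at most
$$
e^{-c'\|p\|_1}\sum_{q=m}^{5m}\Big(\frac{C(5m+\|p\|_1)}q\Big)^q\le C^m .
$$
Since $|\mathcal F|\le C^m$, the lemma is proved.
\end{proof}

We finish with the proofs of the two auxiliary lemmas.

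\begin{proof}[Proof of Lemma \ref{lem:site}]
We drop the index $j$. By (A1), $|\phi(t)|\le Ce^{C|\im t|^2}$. For an exceptional index take $\delta=1$ and $s=0$. Then \eqref{eq:lip} is trivial, and \eqref{eq:coef} is Cauchy's estimate on the polydisc of radius $\sqrt b$.

For a non-exceptional index write $t=u+iu'$ with $u,u'$ real, and set
$$
\delta(t)=\min\big(1,D(u)+|u'|\big),\qquad s(t)=-\phi(u)\nabla\phi(u)+iVu'.
$$
The function $D$ is bounded and Lipschitz, by (A1) and the triangle inequality in $L^2$. Let $\varsigma=\pm1$ attain the minimum in $D=D(u)$. We have $|\sin\vartheta|\le|e^{i\vartheta}-\varsigma|$ and $|\cos\vartheta-\varsigma|=\frac12|e^{i\vartheta}-\varsigma|^2$. Symmetry, (A3) and the Cauchy--Schwarz inequality therefore give, at the point $u$,
$$
\phi=\varsigma+O(D^2),\quad\nabla\phi=O(D),\quad\nabla^2\phi=-\varsigma V+O(D^2),\quad\nabla^3\phi=O(D).
$$
It follows that $s(u)=O(D)$ and $\nabla s(u)=V+O(D^2)$. Since $Vt-s(t)=Vu-s(u)$, this proves \eqref{eq:lip} and the bound on $|s(t)|$.

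The linear part of $G_u(z)$ is $(1-\phi^2)\nabla\phi\cdot z$, whose coefficients are $O(D^3)$. The quadratic part is $\frac12z\cdot(\nabla^2\phi+\phi V)z$ plus terms with two factors from $\nabla\phi$ and $s$, so its coefficients are $O(D^2)$. Each cubic term contains $\nabla\phi$, $\nabla^3\phi$ or $s$, so the cubic coefficients are $O(D)$. Together with $|G_u(z)|\le Ce^{C|z|^2}$, this yields
\begin{equation}\label{eq:Gu}
|G_u(z)-\phi(u)|\le C|z|(D+|z|)^3e^{C|z|^2}.
\end{equation}

A direct computation shows that $G_t(z)=G_u(z+iu')\exp(-iu'\cdot s(u)+u'\cdot Vu'/2)$. The last factor has modulus at most $\exp(CD|u'|+|u'|^2)$. Take $z=0$ and use \eqref{eq:Gu}, (A3) and $D\le C$. We obtain
$$
|G_t(0)|\le\exp\big(-D^2/\kappa+CD|u'|+C|u'|^2\big)\le\exp\big(-c\delta(t)^2+C|u'|^2\big).
$$
This is \eqref{eq:coef} for $b=0$. For $b\ge1$ the factor $e^{-c\delta^2}$ can be absorbed into $C^b$. For $1\le b\le3$, apply Cauchy's estimate to \eqref{eq:Gu} on the polydisc with centre $iu'$ and radius $D+|u'|$, passing to the limit if this radius is zero. This gives the bound $C(D+|u'|)^{4-b}e^{C|u'|^2}$, which suffices because $D+|u'|\le C\delta(t)e^{|u'|^2}$. For $b\ge4$ use the radius $\sqrt b$.
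\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
By homogeneity we may take $L=q$. Decompose $\CC^n\oplus\CC^n$ into blocks indexed by $v\in\cJ\sqcup\cK$, using the $E_j^\CC$ in the first copy and the $F_k^\CC$ in the second. Let $J$ be the unitary map that exchanges the two copies. Its blocks satisfy $J_{vv}=0$ and $\|J_{vv'}\|\le\kappa/\sqrt n$. Fix $\Omega=S\sqcup T$ with $|\Omega|=q$. There is a vector $x$, supported on $\Omega$ and with $|x|^2\le q$, such that
$$
\Pi(\Omega):=\Pi_q(S,T;p)=\prod_{v\in\Omega}\big(p_v+|(Jx)_v|^2\big).
$$

Round each real coordinate of $x$ to an adjacent integer, independently and without bias. The rounded vector $\zeta$ is supported on $\Omega$ and satisfies $|\zeta|^2\le9q$. Independently, list $\Omega$ in a uniformly random order $v_1,\ldots,v_q$. Put
$$
y^{(i)}=J\sum_{l<i}\zeta_{v_l},\qquad\pi_i(v)=p_v+|y_v^{(i)}|^2+\frac qn .
$$
The function $\pi_i$ is determined by the first $i-1$ indices and their rounded blocks, and
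\begin{equation}\label{eq:mass}
\sum_{v\in\cJ\sqcup\cK}\pi_i(v)\le q+9q+2q=12q .
\end{equation}
We show that $\pi_i(v_i)$ typically controls the $i$-th factor of $\Pi(\Omega)$.

Let $i\ge2$ and $\vartheta_i=(i-1)/(q-1)$. Given $v_i=v$, the earlier indices form a uniform subset of $\Omega\setminus\{v\}$ of size $i-1$. Since $J_{vv}=0$, the conditional mean of $y_v^{(i)}$ is $\vartheta_i(Jx)_v$. Adding the variances due to sampling without replacement and to rounding, its conditional variance is at most
$$
\sum_{v'\in\Omega}\big(|J_{vv'}x_{v'}|^2+\E|J_{vv'}(\zeta_{v'}-x_{v'})|^2\big)\le9\kappa^2q/n .
$$
So $Y_i=\frac nq|y_{v_i}^{(i)}-\vartheta_i(Jx)_{v_i}|^2$ has mean at most $9\kappa^2$, and
$$
p_{v_i}+|(Jx)_{v_i}|^2\le2\vartheta_i^{-2}(1+Y_i)\,\pi_i(v_i).
$$
For $i=1$, the left side is at most $\kappa^2q\,\pi_1(v_1)$ by the Cauchy--Schwarz inequality. We have $\prod_{i\ge2}\vartheta_i^{-1}\le e^q$. With probability at least $1/2$ we also have $\sum_iY_i\le18\kappa^2q$, and then $\prod_i(1+Y_i)\le C^q$. Hence at least $q!/2$ orderings of $\Omega$ admit a rounding for which
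$$
\Pi(\Omega)\le C^q\prod_{i=1}^q\pi_i(v_i).
$$

Record the coordinates of $\zeta_{v_1},\ldots,\zeta_{v_q}$, padded with zeros for one-dimensional blocks, as a vector $\mathbf z\in\Z^{4q}$ with $|\mathbf z|^2\le9q$. There are at most $e^{9q}(\sum_{l\in\Z}e^{-l^2})^{4q}\le C^q$ such vectors. For fixed $\mathbf z$, the function $\pi_i$ depends only on $v_1,\ldots,v_{i-1}$. So we may sum over the distinct indices $v_q,v_{q-1},\ldots,v_1$ in this order, using \eqref{eq:mass} each time. This gives
$$
\frac{q!}2\sum_{|\Omega|=q}\Pi(\Omega)\le C^q\sum_{\mathbf z}\ \sum_{v_1,\ldots,v_q}\ \prod_{i=1}^q\pi_i(v_i)\le C^q(12q)^q .
$$
Since $q^q\le e^qq!$, the lemma follows.
\end{proof}

\end{document}
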